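# HOW OFTEN AN INDEX POLICY MUST BE UPDATED: SHARP BOUNDS FOR THE MULTI-ARMED BANDIT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

An index policy ranks the arms of a bandit by functions of their own rewards. In the usual upper confidence bound policies these functions change at every stage. We determine how often they have to change, for arbitrary index functions, rewards from a one-parameter exponential family, and update times that are independent of the rewards. Suppose that a uniformly good index policy makes $c\log\log n$ updates by stage $n$. If the update times are slightly unpredictable, then at almost every instance its regret constant is at least $c(e^{1/c}-1)$ times that of Lai and Robbins. A sample mean based policy achieves this factor at every instance. For general update times the lower bound holds with $2c$ in place of $c$, so no finite $c$ permits asymptotic efficiency. If each update may instead pool the observations from all arms, the least number of updates that permits asymptotic efficiency is $(1+o(1))\log_2\log n$ for three or more arms and $(1+o(1))\log^* n$ for two arms.

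INDEX POLICIES; UPPER CONFIDENCE BOUNDS; ASYMPTOTICALLY EFFICIENT; LIMITED ADAPTIVITY

AMS 2020 SUBJECT CLASSIFICATION: PRIMARY 62L05

## 1. Introduction

In the multi-armed bandit problem, one of $p$ reward sources with unknown means is sampled at each stage. The *regret* is the expected shortfall relative to always sampling a best source. Lai and Robbins [11] showed that it must grow like $\log n$ and identified the smallest possible constant. Agrawal [1] achieved this constant, for one-parameter exponential families, with *index* policies based on sample means; see also Cappé *et al.* [4]. He pointed out that index policies keep the observations of different arms apart, and asked what is given up by doing so.

The indices of [1] do share one input, the stage number. This makes them quite different from the index of Gittins [7], which stays fixed while its arm is idle. A rule of the latter kind is a priority queue in which only the arm just played is re-ranked. Gore and Kalyanakrishnan [8] recently showed that such purely local rules cannot have polylogarithmic regret on both two- and three-armed problems. So the index functions must be replaced from time to time. We call a replacement an *update*, and ask how many updates are needed, what regret a given number allows, and how the answers depend on keeping the arms apart.

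Upper bounds of the right order are familiar. Squaring a guessed horizon uses $O(\log\log n)$ updates and preserves logarithmic regret up to a constant factor (Auer and Ortner [2], Besson and Kaufmann [3]). The lower bounds of [3] concern particular restarting schemes. Those for batched bandits (Perchet *et al.* [12], Gao *et al.* [6]) concern policies that ignore all new rewards between updates. Neither applies here, since an index may react arbitrarily to every reward of its arm. In particular, the best arm is played at almost every stage, so its own count is an accurate clock which the policy is free to exploit.

We consider one-parameter exponential families and update times that do not depend on the rewards. We obtain the following answers, where $\log^*$ is the iterated logarithm.

| Information used at an update | Arms | Updates by stage $n$ needed for asymptotic efficiency |
|---|---|---|
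| the time only, as in [1] | $p\ge2$ | $\omega(\log\log n)$ |
| all past observations | $p\ge3$ | $(1+o(1))\log_2\log n$ |
| all past observations | $p=2$ | $(1+o(1))\log^*n$ |

Section 2 describes the model. Section 3 collects two large deviation estimates and two deterministic facts about priority rules.

Section 4 treats policies that keep the arms apart. Theorem 4.1 multiplies the Lai–Robbins bound, at almost every instance, by an explicit function of the update rate. Theorem 4.4 shows that this function is exact when the update times are slightly unpredictable. The proof of the lower bound shows that, whatever its indices, a policy must buy its exploration in advance, in about one instalment per update. This leads to the trade-off of randomized online bidding (see Chrobak *et al.* [5]), from which we also borrow a randomly shifted geometric grid.

Section 5 treats updates that pool the observations and proves the last two rows of the table (Theorem 5.1).

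## 2. The problem

Let $\rho$ be a non-degenerate probability measure on $\mathbb R$. Consider the probability measures proportional to $e^{\theta s}\rho(ds)$, where $\theta$ ranges over an open interval on which they exist. We label them $\rho_x$ by their means $x$, which fill an open interval $I$. Let $d(x,y)$ be the Kullback–Leibler number of $\rho_x$ with respect to $\rho_y$. It is continuous, and on compact subsets of $I^2$ it lies between two positive multiples of $(x-y)^2$.

An *instance* is a vector $\mu\in I^p$, $p\ge2$. Arm $j$ yields i.i.d. rewards $X^j_1,X^j_2,\dots$ with law $\rho_{\mu_j}$, independently of the other arms, and $\bar X^j_i$ is the mean of the first $i$ of them. Let $T_n(j)$ be the number of plays of arm $j$ in the first $n$ stages, and let $\mu^*=\max_j\mu_j$. An arm with $\mu_j<\mu^*$ is *inferior*. The regret is

$$R_n(\mu)=\sum_j(\mu^*-\mu_j)E_\mu T_n(j).$$

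A policy is *uniformly good* if $R_n(\mu)=o(n^a)$ for all $a>0$ and all $\mu$.

*Lower bound.*

**Theorem 2.1** (Lai and Robbins [11]). *For a uniformly good policy, an inferior arm $j$ and any $\varepsilon>0$,*

$$P_\mu\big(T_n(j)\ge(1-\varepsilon)\log n/d(\mu_j,\mu^*)\big)\to1.$$

*Consequently*

$$\liminf_{n\to\infty}\frac{R_n(\mu)}{\log n}\ge C(\mu):=\sum_{j:\mu_j<\mu^*}\frac{\mu^*-\mu_j}{d(\mu_j,\mu^*)}.$$

The proof is the change of measure in Lemma 3.1 below, and it covers randomized policies. A policy is *asymptotically efficient* if $R_n(\mu)/\log n\to C(\mu)$ for every $\mu$.

*Index policies and their updates.* A policy has a random seed $\omega$ and a *schedule* of integer update times $0=\tau_0<\tau_1<\cdots$. If there are only finitely many updates, the remaining $\tau_k$ are infinite. The seed and the schedule are jointly independent of the rewards, and either may be deterministic. Put

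$$U_n=\#\{k\ge1:\tau_k\le n\}.$$

*Epoch* $k$ consists of the stages $\tau_k+1,\dots,\tau_{k+1}$. During this epoch, an arm $j$ that has been played $i$ times has the index

$$g^{k,j}_i(X^j_1,\dots,X^j_i)\in[-\infty,\infty].$$

At each stage the arm with the largest index is played, and ties go to the smallest label.

The policy is *separated* if the measurable functions $g^{k,j}_i$ depend only on $\omega,\tau_1,\dots,\tau_k$. The index policies of [1] are separated, with an update whenever the functions $g_{ni}$ used there change with $n$. The policy is *pooled* if the functions may also depend on all actions and rewards up to stage $\tau_k$. Every separated policy is pooled.

*Imprecise schedules.* Let $h_n$ be the conditional probability that $n$ is an update time, given $\omega$ and the update times before $n$. The schedule is *imprecise* if, for each $\varepsilon>0$, almost surely

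$$h_n\le n^{\varepsilon-1}\quad\text{for all large }n.\tag{2.1}$$

This prevents the indices from timing an action to the last few stages of an epoch. In Example 4.3 it results from delaying each update by an arbitrarily small random percentage.

## 3. Preliminaries

*Large deviations.*

**Lemma 3.1.** *Fix $\mu,a\in I^p$. Let $\tilde P$ be obtained from $P_\mu$ by drawing the first $\ell_j$ rewards of each arm $j$ from $\rho_{a_j}$. Put $\lambda=\sum_j\ell_jd(a_j,\mu_j)$. For each $\varepsilon>0$, uniformly over events $A$,*

$$\tilde P(A)\le e^{(1+\varepsilon)\lambda}P_\mu(A)+o(1)\qquad\text{as }\lambda\to\infty.$$

*Proof.* Under $\tilde P$, the variable $\log(d\tilde P/dP_\mu)$ has mean $\lambda$ and variance $O(\lambda)$. Split $A$ according to whether it exceeds $(1+\varepsilon)\lambda$, and use Chebyshev's inequality. ∎

For $x\in\mathbb R$ and $z\in I$ let

$$d^+(x,z)=\sup_{\theta\le0}\Big\{\theta x-\log\int e^{\theta s}\rho_z(ds)\Big\}.$$

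This vanishes for $x\ge z$ and equals $d(x,z)$ for $x\in I$, $x\le z$. It is non-increasing in $x$. It is non-decreasing in $z$ because the family is stochastically increasing. Define the upper confidence bound and the exploration level

$$u(x,a)=\sup\{z\in I:d^+(x,z)\le a\},\qquad f(n)=\log n+\sqrt{\log n},$$

with $\sup\varnothing=-\infty$. For $z\in I$,

$$u(x,a)<z\ \Rightarrow\ d^+(x,z)>a,\qquad u(x,a)>z\ \Rightarrow\ d^+(x,z)\le a.\tag{3.1}$$

Given $\mu$, let $\eta>0$ be so small that all $\mu_j\pm2\eta$ lie in $I$ and distinct means differ by more than $4\eta$. Put

$$Z_j=\sup_{i\ge1}i\,d^+(\bar X^j_i,\mu_j-\eta),\qquad Z=\sum_jZ_j.$$

**Lemma 3.2.** *As $x\to\infty$, $P_\mu(Z\ge x)=O(x^{2p}e^{-x})$. In particular, $\sum_nP_\mu(Z\ge f(n))<\infty$.*

*Proof.* As in [1], Lemma 4.12, Chernoff's bound gives, for $x>0$,

$$P_\mu\big(i\,d^+(\bar X^j_i,\mu_j-\eta)\ge x\big)\le\min\{e^{-x},e^{-id(\mu_j-\eta,\mu_j)}\}.$$

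Summing over $i$ gives $P_\mu(Z_j>x)=O((1+x)e^{-x})$. Hence $E_\mu e^{(1-1/x)Z_j}=O(x^2)$. Now use the independence of the $Z_j$ and Markov's inequality. ∎

*Priority rules.* Fix the seed, the schedule and the reward sequences. We call the resulting sequence of plays and rewards a *run*. The *key* of an arm is the pair (index, $-$label), ordered lexicographically. Distinct arms have distinct keys, and the arm with the largest key is played.

**Lemma 3.3.** *Let $A$ be a set of arms. From any time in an epoch until its end, the order in which arms of $A$ are played is determined by their counts at that time, their index functions and their rewards.*

*Proof.* An arm of $A$ can be played only if it has the largest key in $A$. Plays outside $A$ do not change these keys. ∎

This observation also underlies [8]. The next lemma combines the running minima of Gittins index theory (see Weber [13]) with a cut-and-paste argument of the kind used in communication complexity [10].

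Call arms $2,\dots,p$ the *rivals*. Arm 1 *wins the race* $(L,S)$ if it completes $L$ plays before the rivals together complete $S$ plays, counting from stage 1. Otherwise it *loses*. The race is decided by stage $L+S-1$.

**Lemma 3.4** (crossing). *Take two reward sequences for arm 1, labelled $s=0,1$, and two reward arrays for the rivals, labelled $t=0,1$. With a common seed and schedule they give four runs $(s,t)$. Assume the following, for some $k$ and $\ell$.*

1. *For each $t$, runs $(0,t)$ and $(1,t)$ agree up to a stage $\nu_t\in[\tau_k,\tau_{k+1})$ with $T_{\nu_t}(1)=\ell$.*
2. *The policy is separated, or all four runs agree up to stage $\tau_k$.*
3. *$L_s>\ell$ and $S_t>\nu_t-\ell$, and in each run $(s,t)$ the race $(L_s,S_t)$ is decided by stage $\tau_{k+1}$.*

*If arm 1 wins its race in runs $(0,1)$ and $(1,0)$ and loses in run $(1,1)$, then it wins in run $(0,0)$.*

*Proof.* Let $\alpha_s$ be the least epoch-$k$ key of arm 1 at the counts $\ell,\dots,L_s-1$. By assumption 2 it does not depend on $t$.

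Start the rivals from their counts at stage $\nu_t$ and play them alone, with the indices of epoch $k$, until their total count is $S_t$. Let $\beta_t$ be the least of the keys played. It does not depend on $s$.

Suppose that arm 1 wins in run $(s,t)$. By Lemma 3.3, each key entering $\alpha_s$ has beaten a key entering $\beta_t$, so $\alpha_s>\beta_t$. Likewise, a loss implies $\beta_t>\alpha_s$. The hypotheses give $\alpha_0>\beta_1>\alpha_1>\beta_0$, which excludes a loss in run $(0,0)$. ∎

## 4. Separated policies

Let

$$\psi(c)=c(e^{1/c}-1),\qquad\psi(0)=\infty,\qquad\psi(\infty)=1.$$

With $\chi(r)=r\log r-r+1$, differentiation shows that

$$\psi(c)=\sup_{r>1}\{r-c\chi(r)\},\qquad0\le c<\infty.\tag{4.1}$$

**Theorem 4.1.** *Consider a uniformly good separated policy, and let*

$$c=\liminf_{n\to\infty}\frac{EU_n}{\log\log n}.$$

*Put $\gamma=c$ if the schedule is imprecise, and $\gamma=2c$ otherwise. Then, for Lebesgue-almost every $\mu$,*

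$$\limsup_{n\to\infty}\frac{R_n(\mu)}{\log n}\ge\psi(\gamma)\,C(\mu).\tag{4.2}$$

*More precisely, fix the means of all arms but one. Among the values of the remaining mean that exceed them, (4.2) fails for at most countably many.*

*In particular, for any schedule, $O(\log n)$ regret at every instance requires $c>0$, and asymptotic efficiency requires $c=\infty$.*

By Theorem 2.1 we may assume $c<\infty$. Fix $\mu_1,\dots,\mu_{p-1}$, and let the mean $y$ of arm $p$ range over $Y=\{y\in I:y>\max_{j<p}\mu_j\}$. We identify the instance with $y$.

For a non-negative sequence $(x_n)$ define the average

$$\langle x\rangle_N=\frac1{\log\log N}\int_1^{\log N}x_{\lfloor e^v\rfloor}\,\frac{dv}{v^2}.$$

Then $\limsup_N\langle x\rangle_N\le\limsup_nx_n/\log n$. Until the end of the proof of Lemma 4.2, $N\to\infty$ along a fixed sequence on which $EU_N/\log\log N\to c$.

**Lemma 4.2.** *Let $r>1$, $K<\infty$, $\varepsilon>0$ and $y_0\in Y$. There is a neighbourhood of $y_0$ such that the following holds for all large $J$. If $y_1<\dots<y_J$ lie in this neighbourhood and $\limsup_nE_{y_a}T_n(1)/\log n<K$ for each $a$, then*

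$$\liminf_N\frac1J\sum_{a=1}^J\langle E_{y_a}T(1)\rangle_N\ge\frac{r-\gamma\chi(r)-\varepsilon}{d(\mu_1,y_0)}.$$

*Proof of Theorem 4.1.* Suppose that (4.2) fails for uncountably many $y\in Y$. By (4.1) there are $r,\varepsilon,K$ such that uncountably many $y$ satisfy both

$$\limsup_n\frac{R_n(y)}{\log n}<(r-\gamma\chi(r)-2\varepsilon)C(y)\tag{4.3}$$

and $\limsup_nE_yT_n(j)/\log n<K$ for all $j<p$. These $y$ have an accumulation point $y_0\in Y$.

Choose $J$ of them close to $y_0$, with $J$ large enough for Lemma 4.2 to apply to each inferior arm. Multiply the bound for arm $j$ by $\min_a(y_a-\mu_j)$ and sum over $j<p$. This gives a lower bound on $\liminf_NJ^{-1}\sum_a\langle R(y_a)\rangle_N$. As the chosen points approach $y_0$, the bound tends to $(r-\gamma\chi(r)-\varepsilon)C(y_0)$. This contradicts (4.3), since $C$ is continuous and positive on $Y$.

The almost everywhere statement follows by relabelling the arms and applying Fubini's theorem. ∎

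*Proof of Lemma 4.2.* Choose $d(\mu_1,y_0)<D<D'$, and take as neighbourhood an open interval in $Y$ on which $d(\mu_1,\cdot)<D$. In it choose points $z_a$ with $y_1<z_1<y_2<\dots<y_J<z_J$.

On one probability space take the seed and the schedule, a sequence with mean $\mu_1$ for arm 1, a rival array for each instance $y_a$, and a sequence with mean $z_a$ for each $a$. *Run $a$* uses the $\mu_1$ sequence and rival array $a$. Write $T^a_n$ for the count of arm 1 in this run, and $\sigma^a_i$ for the stage of its $i$th play.

For an integer $\ell$, *splice $a$* consists of the first $\ell$ terms of the $\mu_1$ sequence followed by the $z_a$ sequence. Put

$$m=m_\ell=\lceil e^{D\ell}\rceil,\qquad n_\ell=\lfloor e^{D'\ell}\rfloor,\qquad\bar n_\ell=2m_{\lceil r\ell\rceil}.$$

We take $\ell$ so large that $r\ell<m$ and $4m\le n_\ell$.

*Step 1: consequences of uniform goodness.* Let $A_\ell$ be the event that the following all hold.

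(a) For each $a$, when splice $a$ faces rival array $a$, the rivals get fewer than $m$ of the first $2m$ stages.

(b) For all $a<b$, when splice $a$ faces rival array $b$, arm 1 gets fewer than $m$ of the first $2\bar n_\ell$ stages.

(c) For each $a$, $\sigma^a_{\ell+1}\le2m$ and $\sigma^a_{\lceil r\ell\rceil}\le\bar n_\ell$.

If all rewards of arm 1 had mean $z_a$, it would be the unique best arm in (a) and inferior in (b). By uniform goodness and Markov's inequality, each failure would then have probability at most $e^{-D\ell+o(\ell)}$. Since $d(\mu_1,z_a)<D$, Lemma 3.1 shows that (a) and (b) hold with probability tending to 1.

A spliced run makes the same plays as the original up to and including play $\ell+1$ of arm 1. So (c) follows from (a), applied with $\ell$ and with $\lceil r\ell\rceil$. Thus $P(A_\ell)\to1$.

*Step 2: regular runs.* If the schedule is imprecise, let the *cuts* be the update times $\tau_k$, $k\ge1$. Otherwise let them be the update times together with the times $\lfloor\tau_k/2\rfloor$.

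Fix $\delta\in(0,D)$ and an integer $L\in(\ell,r\ell]$. Call run $a$ *regular* if

(i) no cut $t$ satisfies $\ell<T^a_t<L$;

(ii) $\sigma^a_{\ell+1}>e^{\delta\ell}$;

(iii) in the imprecise case, no update time greater than $n_\ell$ lies in $[\sigma^a_L,\sigma^a_L+m)$.

By Markov's inequality, (ii) fails with probability at most $K\delta$ for large $\ell$.

For (iii), note that the event $\{\sigma^a_L\le t<\sigma^a_L+m\}$ is determined by the rewards, the seed and the update times before $t$. It occurs for at most $m$ values of $t$. Choose $\varepsilon'>0$ with $(1-\varepsilon')D'>D$. Then (iii) fails with probability at most

$$P(h_t>t^{\varepsilon'-1}\text{ for some }t>n_\ell)+m\,n_\ell^{\varepsilon'-1}.$$

By (2.1) this tends to zero, uniformly in $L$.

Now work on $A_\ell$. By (i), in a regular run the stages $\sigma^a_{\ell+1}$ and $\sigma^a_L$ belong to the same epoch $k=k(a)$. Moreover,

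$$\tau_{k+1}>n_\ell\quad\Rightarrow\quad\sigma^a_L+m\le\tau_{k+1}.\tag{4.4}$$

In the imprecise case this follows from (iii). In the other case, if $\tau_{k+1}$ is finite, the cut $\lfloor\tau_{k+1}/2\rfloor$ is at least $2m\ge\sigma^a_{\ell+1}$. By (i) it is therefore at least $\sigma^a_L$, which gives (4.4).

*Step 3: exploration is bought in advance.* We claim that, on $A_\ell$, at most one of the regular runs with a given value of $k(a)$ has $T^a_{n_\ell}<L$.

If $\tau_{k+1}\le n_\ell$, none does. So let $\tau_{k+1}>n_\ell$, and let $a<b$ be regular with $k(a)=k(b)=k$. Apply Lemma 3.4 with the $\mu_1$ sequence as $s=0$, splice $a$ as $s=1$, and rival arrays $a,b$ as $t=0,1$. Take

$$\nu_0=\sigma^a_{\ell+1}-1,\qquad\nu_1=\sigma^b_{\ell+1}-1,\qquad L_0=L,\qquad L_1=S_0=m,\qquad S_1=\sigma^b_L-L+1.$$

We have $S_0>\nu_0-\ell$ by (a) and (c), and $S_1>\nu_1-\ell$ because $L>\ell$. All four races are decided by stage $\max\{2m,\sigma^b_L+m\}$, which is at most $\tau_{k+1}$ by (4.4).

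Arm 1 wins in run $(0,1)$ by the definition of $S_1$, and in run $(1,0)$ by (a). It loses in run $(1,1)$ by (b), since $\sigma^b_L+m\le2\bar n_\ell$. Hence it wins in run $(0,0)$, so $T^a_{n_\ell}\ge T^a_{2m}\ge L$. Only the run with the largest label in the group can therefore be an exception. This proves the claim.

Let $V_\ell$ be the number of update times in $[e^{\delta\ell},2m_\ell]$. By (ii) and (c), $k(a)$ takes at most $1+V_\ell$ values among regular runs. Therefore, uniformly in $L$,

$$\frac1J\sum_aP(T^a_{n_\ell}<L)\le\frac1J\sum_aP(A_\ell,\ \text{(i) fails in run }a)+K\delta+\frac{1+EV_\ell}J+o(1).$$

Also $T^a_{n_\ell}>\ell$ on $A_\ell$. Let $B^a_\ell$ be the number of $L\in(\ell,r\ell]$ for which $A_\ell$ holds and (i) fails in run $a$. Summing $P(T^a_{n_\ell}\ge L)$ over $1\le L\le r\ell$ gives

$$\frac1J\sum_aET^a_{n_\ell}\ge r\ell\Big(1-K\delta-\frac{1+EV_\ell}J-o(1)\Big)-\frac1J\sum_aEB^a_\ell.\tag{4.5}$$

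*Step 4: averaging over $\ell$.* Let $\Lambda$ be the largest $\ell$ for which $2\bar n_\ell+1\le N$ and $D'(\ell+1)\le\log N$. Then $\log\Lambda=\log\log N+O(1)$.

An update time $t$ is counted in $V_\ell$ only if $D^{-1}\log(t/4)\le\ell\le\delta^{-1}\log t$. Hence

$$\sum_{\ell\le\Lambda}V_\ell/\ell\le\kappa U_N,$$

where $\kappa$ depends only on $D$ and $\delta$.

On $A_\ell$, any cut violating (i) precedes $\bar n_\ell$. Let $\mathcal F^a$ be the set of values $T^a_t$ at cuts $t\le\bar n_\Lambda$. It has at most $U_N$ elements in the imprecise case and at most $2U_N$ otherwise. So $E|\mathcal F^a|\le(\gamma+o(1))\log\log N$. A value $F\in\mathcal F^a$ contributes to $\sum_{\ell\le\Lambda}B^a_\ell/\ell^2$ at most

$$\sum_{\ell<F}\frac{(r\ell-F)^+}{\ell^2}\ \longrightarrow\ \int_{1/r}^1\frac{rx-1}{x^2}\,dx=\chi(r)\qquad(F\to\infty).$$

Thus $\sum_{\ell\le\Lambda}B^a_\ell/\ell^2\le(\chi(r)+\delta)|\mathcal F^a|+O(1)$, with a deterministic $O(1)$ term.

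Finally, split the integral defining $\langle\cdot\rangle_N$ at the points $D'\ell$. Since $ET^a_n$ is non-decreasing in $n$ and $ET^a_{n_\ell}=O(\ell)$,

$$(\log\log N)\,\langle ET^a\rangle_N\ge\frac1{D'}\sum_{\ell\le\Lambda}\frac{ET^a_{n_\ell}}{\ell^2}-O(1).$$

Combining these estimates with (4.5),

$$\liminf_N\frac1J\sum_a\langle ET^a\rangle_N\ge\frac1{D'}\Big(r-\gamma\chi(r)-(\gamma+rK)\delta-\frac{r(1+\kappa c)}J\Big).$$

The lemma follows on choosing $D'$ close to $d(\mu_1,y_0)$, then $\delta$ small, and then $J$ large. ∎

*A sample mean based policy.* Let $H_0\le H_1\le\cdots$ be finite functions of the seed with $H_k\ge\tau_{k+1}$. In epoch $k$, give an unplayed arm the index $+\infty$, and an arm played $i\ge1$ times the index

$$u\big(\bar X^j_i,\ f(H_k)/i\big).\tag{4.6}$$

This is an index of the type constructed in [1], with the stage number replaced by $H_k$.

**Example 4.3.** Let $0<c<\infty$, $r=e^{1/c}$ and $\beta>0$. Let $\omega$ be uniform on $[0,1]$, and put $b_k=\exp(r^{k+k_0+\omega})$ for $k\ge1$. The constant $k_0$ is so large that the intervals $[b_k,(1+\beta)b_k]$ are disjoint and contain integers. Given $\omega$, choose the $\tau_k$ independently and uniformly among the integers in these intervals. Put $H_k=(1+\beta)b_{k+1}$.

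This schedule is imprecise, and (see the Appendix)

$$U_n=c\log\log n+O(1).$$

**Theorem 4.4.** *With the schedule of Example 4.3, the policy (4.6) satisfies*

$$\limsup_{n\to\infty}\frac{R_n(\mu)}{\log n}\le\psi(c)\,C(\mu)\qquad\text{for every }\mu.$$

*With $H_k=\tau_{k+1}$ and any deterministic schedule such that $\log\tau_{k+1}/\log\tau_k\to1$, it is asymptotically efficient.*

The second kind of schedule allows $U_n/\log\log n$ to diverge arbitrarily slowly.

*Proof.* Let $H(n)\ge n$ be the value of $H_k$ in force at stage $n$. Suppose that an inferior arm $j$ with count $i\ge1$ is played at a stage $s\le n$.

If its index is below $\mu^*-\eta$, then so is that of a best arm, and (3.1) gives $Z\ge f(s)$. Otherwise (3.1) gives $i\,d^+(\bar X^j_i,\mu^*-2\eta)\le f(H(n))$. Each count $i$ is used at most once, so

$$E_\mu T_n(j)\le1+\sum_sP_\mu(Z\ge f(s))+\sum_iP_\mu(\bar X^j_i>\mu_j+\eta)+\frac{Ef(H(n))}{d(\mu_j+\eta,\mu^*-2\eta)}.$$

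Both series converge.

In Example 4.3, $H(n)\le(1+\beta)b^+$, where $b^+$ is the least $b_k$ exceeding $n$. For large $n$ we have $\log b^+=r^W\log n$, with $W$ uniform on $(0,1]$. Since $Er^W=(r-1)/\log r=\psi(c)$,

$$Ef(H(n))\le(\psi(c)+o(1))\log n.$$

For the deterministic schedules, $f(H(n))\sim\log n$. In both cases let $\eta\to0$. ∎

## 5. Pooled policies

Let $\log^*n$ be the number of times the logarithm must be applied to $n$ to obtain a value at most 1. Imprecision of the schedule is not assumed in this section.

**Theorem 5.1.** *The following hold for pooled policies.*

1. *Let $p\ge3$, let the policy be uniformly good, and let $\mu$ have at least two inferior arms. If $R_n(\mu)=O(\log n)$, then $\liminf_nEU_n/\log\log n>0$. If $R_n(\mu)\sim C(\mu)\log n$, then*
$$EU_n\ge(1-o(1))\log_2\log n.$$
2. *Let $p=2$. If $R_n(\mu)=O(\log n)$ for every $\mu$, then*
$$EU_n\ge(1-o(1))\log^*n.$$
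3. *There is a deterministic, sample mean based, asymptotically efficient policy with $U_n\le\log_2\log n+O(1)$ if $p\ge3$, and with $U_n\le\log^*n+O(1)$ if $p=2$.*

### 5.1. Three or more arms

**Lemma 5.2.** *Let the policy be uniformly good, let arms 1 and 2 be inferior at $\mu$, and let $D_j>d(\mu_j,\mu^*)$ for $j=1,2$. Let $\ell$ and $L$ be integers of exact order $\log N$. Put $m=\lceil e^{D_1\ell}\rceil$ and $t=2m\lceil e^{D_2L}\rceil$. Then, as $N\to\infty$,*

$$P(\text{no update in }(N,t))\le P_\mu(T_N(1)>\ell)+P_\mu(T_{2m}(2)\ge L)+o(1).$$

*Proof.* Choose $\mu^*<w<z$ in $I$ with $d(\mu_1,w)<D_1$ and $d(\mu_2,z)<D_2$. Compare the original run at $\mu$ with a modified run, in which the rewards of arm 1 after the first $\ell$ are replaced by rewards with mean $w$. Each of the following has probability tending to 1.

(a) *In the original run, the rivals get at least $m$ of the first $2m$ stages.* This follows from uniform goodness.

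(b) *In the modified run, the rivals get fewer than $m$ of the first $t$ stages.* If arm 1 had mean $w$ throughout, this would fail with probability at most $t^{o(1)}/m$. Apply Lemma 3.1.

(c) *In the modified run, $T_t(2)\ge L$.* This event does not involve the rewards of arm 2 after the first $L$, so we may give those rewards mean $z$. If arms 1 and 2 had means $w$ and $z$ throughout, the event would fail with probability at most $t^{-1+o(1)}$. Apply Lemma 3.1 to both arms, noting that $\log t\ge D_1\ell+D_2L$.

Suppose in addition that $T_N(1)\le\ell$ and that no update lies in $(N,t)$. The two runs then agree up to stage $N$. By Lemma 3.3 they play the rivals in a common order up to stage $t$. By (a) and (b), the original run is further along this order at stage $2m$ than the modified run is at stage $t$. So (c) gives $T_{2m}(2)\ge L$ in the original run. ∎

*Proof of Theorem 5.1, part 1.* Label two inferior arms 1 and 2, and write $d_j=d(\mu_j,\mu^*)$.

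Suppose first that $E_\mu T_n(j)\le K\log n$ for $j=1,2$ and large $n$. Take $D_j=2d_j$, $\ell=\lceil4K\log N\rceil$ and $L=\lceil4K\log(2m)\rceil$. Then $t\le N^\theta$ for a constant $\theta>1$. By Lemma 5.2 and Markov's inequality, $(N,N^\theta)$ contains an update with probability at least $1/2-o(1)$. There are $(1+o(1))\log\log n/\log\theta$ disjoint intervals of this form below $n$. This proves the first assertion.

Now suppose that $R_n(\mu)\sim C(\mu)\log n$. Theorem 2.1 forces $E_\mu T_n(j)\sim\log n/d_j$ for each inferior arm, and then $T_n(j)/\log n\to1/d_j$ in probability. Take

$$D_j=(1+\varepsilon)d_j,\qquad\ell=\Big\lceil\frac{(1+\varepsilon)\log N}{d_1}\Big\rceil,\qquad L=\Big\lceil\frac{(1+\varepsilon)^3\log N}{d_2}\Big\rceil.$$

Both probabilities on the right in Lemma 5.2 tend to zero, and

$$\log t=\big((1+\varepsilon)^2+(1+\varepsilon)^4\big)\log N+O(1).$$

So for every $\theta>2$, the interval $(N,N^\theta)$ contains an update with probability tending to 1. Count disjoint intervals and let $\theta\downarrow2$. ∎

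### 5.2. Two arms

*Proof of Theorem 5.1, part 2.* Fix $b<a<y_0<z<y_1<w$ in $I$, and put

$$\ell'=\lceil\log^2N\rceil,\qquad L=\lceil e^{\log^3N}\rceil,\qquad M=\lceil e^{N^2}\rceil,\qquad S=\lceil e^{L^2}\rceil.$$

Start with rewards drawn at the instance $(a,b)$. For arm 1, sequence $s=0$ is the original one, and sequence $s=1$ switches to mean $z$ after $N$ rewards. For arm 2, sequence $t\in\{0,1\}$ switches to mean $y_t$ after $\ell'$ rewards. With probability tending to 1, the original run has $T_N(2)\le\ell'$. In that case all four runs agree with it up to stage $N$.

Take $L_0=L$, $L_1=S_0=M$ and $S_1=S$. Each row below lists an outcome, a reference instance, the bound that Markov's inequality gives at that instance, and the order of $\lambda$ in Lemma 3.1.

| Run | Outcome for arm 1 | Instance | Probability there | $\lambda$ |
|---|---|---|---|---|
| $(0,0)$ | wins $(L,M)$ | $(a,y_0)$ | $O(N^2/L)$ | $\log^2N$ |
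| $(1,0)$ | loses $(M,M)$ | $(z,y_0)$ | $O(N^2/M)$ | $N$ |
| $(1,1)$ | wins $(M,S)$ | $(z,y_1)$ | $O(L^2/M)$ | $N$ |
| $(0,1)$ | loses $(L,S)$ | $(w,y_1)$ | $O(L^2/S)$ | $L$ |

The last row uses the fact that its outcome involves only the first $L$ rewards of arm 1. By Lemma 3.1, all four outcomes have probability tending to zero in the respective runs.

If $(N,2S)$ contains no update and the runs agree up to stage $N$, then Lemma 3.4 applies with $\nu_0=\nu_1=N$. It shows that at least one of the four outcomes occurs. Hence, with probability tending to 1, there is an update in $(N,2S)$.

Define $N_{q+1}=2S(N_q)$, starting from a large $N_1$, and put $x_q=2+\log\log\log N_q$. Since $N_{q+1}\le\exp\exp(3\log^3N_q)$,

$$x_{q+1}\le2+\log3+3e^{x_q-2}\le e^{x_q}.$$

So at least $\log^*n-O(1)$ of the disjoint intervals $(N_q,N_{q+1})$ lie below $n$. ∎

### 5.3. An efficient policy

In the following policy, the count of a leading arm serves as the clock. The other arms measure their evidence against a stored estimate of its mean. The comparison is in the spirit of the IMED rule of Honda and Takemura [9], which recomputes that estimate at every stage.

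**Definition 5.3.** If $p\ge3$, let $\tau_1=p$ and $\tau_{k+1}=\tau_k^2$. If $p=2$, let $\tau_1=16^{16}$ and $\tau_{k+1}=\lceil\exp(\tau_k^{1/8})\rceil$. In epoch 0, play the arms in turn, using the index $-i$.

At the update $N=\tau_k$, let the *leader* $e_k$ be the first of the most played arms. Let $y_k$ be its sample mean plus $3N^{-1/8}$; if this is not in $I$, use a fixed point of $I$ instead. During epoch $k$, the leader has index $-f(p(i+1))$ at count $i$. For any other arm $j$ with count $i$, put $Q=i\,d^+(\bar X^j_i,y_k)$ and use the index

$$\begin{cases}\exp u\big(\bar X^j_i,f(N)/i\big),&Q<f(N),\\-Q,&Q\ge f(N).\end{cases}$$

*Proof of Theorem 5.1, part 3.* The bound on $U_n$ is immediate for $p\ge3$. For $p=2$ it follows from $\tau_{k+1}^{1/16}\ge\exp(\tau_k^{1/16})$.

Fix $\mu$ and $\eta$ as in Section 3. We may ignore any fixed number of initial epochs. Write $N=\tau_k$ and $\varepsilon=N^{-1/8}$, and let

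$$G_k=\{|\bar X^j_i-\mu_j|\le\varepsilon\text{ for all }j\text{ and all }i\ge\sqrt N\}.$$

By Chernoff's bound there is $\kappa>0$ such that, for large $k$,

$$P_\mu(G_k^c)\le\exp(-\kappa\tau_k^{1/4}).\tag{5.1}$$

On $G_k$ we have $\mu_{e_k}+2\varepsilon\le y_k\le\mu_{e_k}+4\varepsilon$.

*Step 1.* Suppose that $G_k$ holds, that arm $v$ is played in epoch $k$ at a count $i\ge\sqrt N$, and that $\mu_j>\mu_v$. We claim that one of the following holds:

(A) $v=e_k$ and $Z_j\ge f(p(i+1))$;

(B) $\mu_v>\mu_{e_k}$ and $Z_j\ge f(N)$.

If $v\ne e_k$ and $\mu_v\le\mu_{e_k}$, then arm $v$ has $Q\ge\sqrt N\,d(\mu_{e_k}+\varepsilon,\mu_{e_k}+2\varepsilon)$. This bound is of order $N^{1/4}$ and exceeds $f(p\tau_{k+1})$. The index of $v$ is then below that of the leader, so $v$ is not played.

Hence $v=e_k$ or $\mu_v>\mu_{e_k}$. In either case $\mu_j>\mu_{e_k}$, so $y_k\le\mu_j-\eta$ and arm $j$ has $Q\le Z_j$.

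If $v=e_k$, the index of $j$ is at most $-f(p(i+1))$, which gives (A). If $\mu_v>\mu_{e_k}$, the index of $v$ is at most $\exp(\mu_v+\eta)$, because $f(N)/\sqrt N\to0$. The same bound then holds for $j$. So either arm $j$ has $Q\ge f(N)$, or its upper confidence bound is below $\mu_j-\eta$. Both give (B), the latter by (3.1).

*Step 2: epochs with a best leader.* Suppose that $G_k$ holds and $\mu_{e_k}=\mu^*$. An inferior arm $v$ can be played at a stage up to $n$ only if $Q\le f(pn)$. Since $y_k\ge\mu^*$, its count $i$ must satisfy

$$\bar X^v_i>\mu_v+\eta\qquad\text{or}\qquad i\le f(pn)/d(\mu_v+\eta,\mu^*).$$

All such epochs together therefore contribute at most

$$\frac{f(pn)}{d(\mu_v+\eta,\mu^*)}+O(1)\tag{5.2}$$

to $E_\mu T_n(v)$. We show that the remaining epochs contribute $O(1)$.

*Step 3: two arms.* By (5.1), $\sum_k\tau_{k+1}P_\mu(G_k^c)<\infty$. If $G_k$ holds and the inferior arm is the leader, its count is at least $N/2\ge\sqrt N$. By (A), each of its plays at a count $i$ requires $Z\ge f(i)$. Lemma 3.2 bounds the expected total number of such plays.

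*Step 4: three or more arms.* Put

$$W_j=Z_j+\sum_{l:\mu_l<\mu_j}Z_l,$$

and let $q(j)$ be the number of arms with mean below $\mu_j$. We claim that, on $G_{k-q(j)}\cap\dots\cap G_{k-1}$,

$$\mu_j>\mu_{e_k}\quad\Rightarrow\quad W_j\ge f(\tau_k).\tag{5.3}$$

We use induction on $q(j)$; the claim is empty if $q(j)=0$. The arm $v=e_k$ has at least $\tau_k/p>\tau_{k-1}$ plays by stage $\tau_k$. The last of them took place in epoch $k-1$, at a count $i\ge\tau_{k-1}$ with $p(i+1)\ge\tau_k$. Apply Step 1 to that play.

Case (A) gives $Z_j\ge f(\tau_k)$. In case (B), $Z_j\ge f(\tau_{k-1})$ and $\mu_v>\mu_{e_{k-1}}$. Since $q(v)<q(j)$, the induction hypothesis gives $W_v\ge f(\tau_{k-1})$. Hence

$$W_j\ge Z_j+W_v\ge2f(\tau_{k-1})\ge f(\tau_{k-1}^2)=f(\tau_k).$$

This proves (5.3).

Let $G'_k=G_{k-p}\cap\dots\cap G_k$. As $\tau_{k+1}$ is a fixed power of $\tau_{k-p}$, (5.1) gives $\sum_k\tau_{k+1}P_\mu((G'_k)^c)<\infty$.

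Suppose that $G'_k$ holds and the leader is inferior, and let $j$ be a best arm. By (5.3), $Z\ge f(\tau_k)$. Plays of an inferior arm $v$ at counts below $\sqrt{\tau_k}$ thus contribute at most

$$\sum_k\sqrt{\tau_k}\,P_\mu(Z\ge f(\tau_k))<\infty.$$

For a play of $v$ at a count $i\ge\sqrt{\tau_k}$, apply Step 1. Case (A) gives $Z\ge f(i)$. Case (B), together with (5.3) for $v$, gives

$$Z\ge Z_j+W_v\ge2f(\tau_k)\ge f(\tau_{k+1})\ge f(i).$$

By Lemma 3.2 the expected total number of these plays is finite.

Thus (5.2) bounds $E_\mu T_n(v)$ for every $p\ge2$. Letting $\eta\to0$ and using Theorem 2.1 proves asymptotic efficiency. ∎

## 6. Conclusion

For one-parameter exponential families, keeping the observations of the arms apart costs nothing in the regret constant if the index functions may change at every stage [1]. We have shown that it has a definite cost when updates are scheduled independently of the rewards and are scarce. A separated policy needs $\omega(\log\log n)$ updates to be asymptotically efficient. With $c\log\log n$ updates on an imprecise schedule, its best regret constant is $c(e^{1/c}-1)$ times the Lai–Robbins constant, apart from a null set of instances. Passing on one label and one sample mean at each update lowers the requirement to $\log_2\log n$ updates, or to $\log^*n$ for two arms. Passing on more does not improve either figure to first order.

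Two constants remain open. For separated policies whose schedule is not imprecise, we know only that the best factor is at least $\psi(2c)$, while dropping the random delays from Example 4.3 still achieves $\psi(c)$. For pooled policies with $p\ge3$, we have not found the best factor when $0<c<1/\log2$.

## Appendix

*Proof of the properties stated in Example 4.3.* We have $\log\log\tau_k=k/c+O(1)$, uniformly in the randomness. This gives the formula for $U_n$.

The probability $h_n$ is zero unless $b_k\le n\le\tau_k$ for some $k$. In that case $h_n\le1/M_k$, where $M_k$ is the number of integers in $[\tau_k,(1+\beta)b_k]$. Given $\omega$, the variable $M_k$ is uniform on an initial segment of the positive integers of length $\beta b_k+O(1)$. Hence $P(M_k<b_k/k^2)=O(k^{-2})$.

By the Borel–Cantelli lemma, almost surely $h_n\le k^2/b_k\le(1+\beta)k^2/n$ for all large $n$ of this form. Since $k=O(\log\log n)$, condition (2.1) follows. ∎

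## References

[1] Agrawal, R. (1995) Sample mean based index policies with $O(\log n)$ regret for the multi-armed bandit problem. *Adv. Appl. Prob.* **27**, 1054–1078.

[2] Auer, P. and Ortner, R. (2010) UCB revisited: improved regret bounds for the stochastic multi-armed bandit problem. *Period. Math. Hungar.* **61**, 55–65.

[3] Besson, L. and Kaufmann, E. (2018) What doubling tricks can and can't do for multi-armed bandits. arXiv:1803.06971.

[4] Cappé, O., Garivier, A., Maillard, O.-A., Munos, R. and Stoltz, G. (2013) Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Ann. Statist.* **41**, 1516–1541.

[5] Chrobak, M., Kenyon, C., Noga, J. and Young, N. E. (2008) Incremental medians via online bidding. *Algorithmica* **50**, 455–478.

[6] Gao, Z., Han, Y., Ren, Z. and Zhou, Z. (2019) Batched multi-armed bandits problem. *Adv. Neural Inf. Process. Syst.* **32**.

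[7] Gittins, J. C. (1979) Bandit processes and dynamic allocation indices. *J. R. Statist. Soc.* B **41**, 148–177.

[8] Gore, A. and Kalyanakrishnan, S. (2026) Local indices are not enough: synchrony and global information in bandit algorithms. arXiv:2611.33056.

[9] Honda, J. and Takemura, A. (2015) Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *J. Mach. Learn. Res.* **16**, 3721–3756.

[10] Kushilevitz, E. and Nisan, N. (1997) *Communication Complexity.* Cambridge University Press.

[11] Lai, T. L. and Robbins, H. (1985) Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* **6**, 4–22.

[12] Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016) Batched bandit problems. *Ann. Statist.* **44**, 660–681.

[13] Weber, R. (1992) On the Gittins index for multiarmed bandits. *Ann. Appl. Prob.* **2**, 1024–1033.
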